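\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{myth}{Theorem}
\newtheorem{myco}{Corollary}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\PR}{\textsc{pr}}

\begin{document}
\title{When probability raising determines the order of events\\ in cancer progression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods based on Suppes' probabilistic causation, such as CAPRESE, order the events of a cancer by their frequencies in cross-sectional data. In this paper we ask what probability raising itself implies about that order. We consider all time-homogeneous Markov accumulation processes in which no event lowers the rate of another, each tumor being sampled once at an independent exponential time. First, among tumors with both $a$ and $b$, the fraction that acquired $a$ first lies between $\Pb(a\mid\bar b)/\Pb(a\mid b)$ and $1-\Pb(b\mid\bar a)/\Pb(b\mid a)$, however many other events are hidden. These bounds are sharp for every positive $2\times2$ table, and they show that the frequency rule is the minimax choice between the two orders. Second, suppose that all events are observed. Then every such process that is acyclic, has positive rates, and has enough events without causes is the only process of the class with its cross-sectional distribution. The number of such events required depends only on the in-degree and the range of the rates, and a linear program recovers all the rates. Third, again with all events observed, a conjunctive network is stably identified in this class for all values of its rates if and only if no event has exactly one immediate predecessor. In a tree, every edge can be reversed in a fixed positive fraction of tumors with an arbitrarily small change of the distribution.
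\end{abstract}

\section*{Introduction}

A tumor acquires its alterations over many years, but it is usually sequenced only once. The order of the alterations, and the influence of each on the others, must therefore be inferred from \emph{cross-sectional} data, which record only the events present in each patient.

Most techniques do so by fixing a family of models. Examples are oncogenetic trees \cite{desper}, continuous-time Conjunctive Bayesian Networks \cite{bs,gerstung} and Mutual Hazard Networks \cite{schill}; see \cite{guide} for a review. Olde Loohuis \emph{et al.}\ \cite{caprese} started instead from a principle, due to Suppes \cite{suppes}: a cause precedes its effect and raises its probability. Their algorithm, CAPRESE, reconstructs trees, and it was later extended to acyclic graphs \cite{capri,sbcn}. As no times are recorded, these methods take the more frequent of two events to be the earlier one.

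This step is valid when a cause is necessary for its effect, but little is known about it otherwise. Simulations show that an order inferred from a cross-section can differ from the order within tumors \cite{sprouffske}. A distribution of states cannot reveal circulations in the flow of probability \cite{weinreb}, and already for two events a whole family of Mutual Hazard Networks fits the same data \cite{gotovos}. The positive results known to us compare models within a parametric family, as in \cite{bs} and, for linear dynamics, \cite{recke}, or rely on additional events assumed to be independent of the rest \cite{gotovos}.

In this paper we keep the principle and drop the family. We require only that no event lowers the \emph{rate} of another, and we adopt the exponential sampling time of \cite{bs,gerstung,schill}. With $n$ events this class has $n2^{n-1}$ free rates, while the data have $2^n-1$ degrees of freedom. It nevertheless supports strong conclusions.

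We first prove that the two probability raising ratios of a pair of events bound the probability of their true temporal order, even with hidden common causes, and that the table of the pair implies nothing more (Theorem~\ref{th:bounds}). This gives CAPRESE's raw estimator an exact temporal meaning.

We then show that the full distribution can determine the whole process (Theorem~\ref{th:unique}). This holds for acyclic processes with positive rates and enough events without causes, when all events are observed. There is no exceptional set of parameters, and the competing explanations may be dense or cyclic. Frequent late events with several causes, which \cite{caprese} sets aside, are allowed.

Finally, we treat conjunctive networks, where causes are necessary for their effects (Theorem~\ref{th:single}). There the only obstruction to stable identification is an event with a single immediate predecessor.

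Several ingredients are borrowed. Theorem~\ref{th:bounds} rests on the ``new better than used'' property of passage times in monotone chains \cite{brown}. Its extremal processes are the bivariate exponential models of \cite{freund}, and its point of view is that of partial identification \cite{manski}. The idea that additional events act as a clock, which enters Theorem~\ref{th:unique}, comes from \cite{gotovos}; here we need not know which events these are, and they may influence the others. The reversal in Theorem~\ref{th:single} is analogous to the reversal of covered edges in Bayesian networks \cite{chickering}.

\section*{Methods}

\subsection*{Problem setting}

Let $G$ be a set of $n$ events. A \emph{genotype} is a subset $x\subseteq G$, and we write $x+i$ and $x-i$ for adding and removing an event. An \emph{accumulation process} $q$ is a continuous-time Markov chain $X_t$ that starts at $\emptyset$ and moves from $x$ to $x+i$ at a finite rate $q_i(x)\ge0$, for $i\notin x$. Event $i$ occurs at time $\tau_i\le\infty$.

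Unless stated otherwise, the tumor is sampled at an independent exponential time $T$ of mean one, which is not recorded. We observe $X=\{i:\tau_i<T\}$ and call its law $\mu=\mu_q$ the \emph{snapshot}. The \emph{history} is the list of the events of $X$ in their order of occurrence. We abbreviate $\{a\in X\}$ by $a$ and its complement by $\bar a$.

Since $T$ is exponential, $\mu(x)$ is also the expected time spent at $x$ before $T$. Hence the \emph{flow} $\mu(x)q_i(x)$ is the probability that the history takes the step from $x$ to $x+i$, and
\begin{equation}\label{eq:bal}
\mu(x)\Big(1+\sum_{i\notin x}q_i(x)\Big)=\one\{x=\emptyset\}+\sum_{i\in x}\mu(x-i)\,q_i(x-i).
\end{equation}
These standard equations \cite{schill} determine $\mu$ from $q$, by induction on $|x|$. For a given $\mu$ they are linear in $q$.

\paragraph{The CAPRESE approach.} The algorithm of \cite{caprese} scores a candidate edge $a\to b$ by combining a correlation term with the raw estimator
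\[
\alpha_{a\to b}=\frac{\Pb(b\mid a)-\Pb(b\mid\bar a)}{\Pb(b\mid a)+\Pb(b\mid\bar a)}.
\]
For positively dependent events, $\alpha_{a\to b}>\alpha_{b\to a}$ is equivalent to $\Pb(a)>\Pb(b)$ \cite[Propositions 3 and 4]{caprese}. Edges are thus directed from the more frequent event to the rarer one.

\subsection*{A dynamic approach to probability raising}

We impose Suppes' condition on the process that generates the data.

\begin{definition}[Probability raising process]
An accumulation process is a \PR{} process if $q_i(x)\le q_i(y)$ whenever $x\subseteq y$ and $i\notin y$. An event $j$ is a \emph{cause} of $i$ if $q_i$ depends on the presence of $j$, and $\pa(i)$ is the set of causes of $i$. An event without causes is \emph{spontaneous}. The process is \emph{acyclic} if the graph of causes has no directed cycle.
\end{definition}

These are the attractive systems of \cite{liggett} in which events are irreversible. They include continuous-time trees, conjunctive and disjunctive networks, and Mutual Hazard Networks without inhibition. We use the following standard fact. The proofs of all statements are in the Supplementary Materials.

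\begin{prop}[Comparison]\label{prop:couple}
Suppose that $q_i(x)\le q'_i(y)$ whenever $x\subseteq y$ and $i\notin y$. If $q$ is started at a subset of the initial genotype of $q'$, the two chains can be coupled so that $X_t\subseteq X'_t$ for all $t$.
\end{prop}

A finite dataset gives the snapshot only approximately, so we distinguish two notions of identification. Both assume, as in \cite{caprese}, a closed world in which all events are observed.

\begin{definition}[Identification]
A \PR{} process $q$ is \emph{identified} if no other \PR{} process on $G$ has the same snapshot. It is \emph{stably identified} if, for every sequence of \PR{} processes on $G$ whose snapshots converge to $\mu_q$, the laws of the history converge to that of $q$.
\end{definition}

\section*{Results}

\subsection*{Temporal priority from probability raising}

We begin with a single pair of events; all the others may be hidden. Assume $\Pb(a,b)>0$ and $\Pb(a),\Pb(b)<1$. The quantity of interest is
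\[
\theta_{ab}=\Pb(\tau_a<\tau_b\mid a,b),
\]
the fraction of doubly mutated tumors that acquired $a$ first.

\begin{myth}[Sharp bounds on temporal priority]\label{th:bounds}
In every \PR{} process,
\begin{equation}\label{eq:bounds}
\frac{\Pb(a\mid\bar b)}{\Pb(a\mid b)}\;\le\;\theta_{ab}\;\le\;1-\frac{\Pb(b\mid\bar a)}{\Pb(b\mid a)}.
\end{equation}
The same holds for any finite independent sampling time whose survival function $S(t)=\Pb(T>t)$ satisfies $S(s+t)\ge S(s)S(t)$.

Conversely, take any $2\times2$ probability table with positive entries and any number $\theta$ satisfying \eqref{eq:bounds}. Some \PR{} process on $\{a,b\}$, sampled at an exponential time, has this table and has $\theta_{ab}=\theta$.
\end{myth}

Every mixture of exponential laws satisfies the condition on $S$. The bounds therefore remain valid when each patient progresses at an unknown individual speed. As an example, if $\Pb(a)=0.8$, $\Pb(b)=0.4$ and $\Pb(a,b)=0.38$, then $14/19\le\theta_{ab}\le15/19$, whatever the rest of the process is.

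\begin{myco}[The frequency rule is minimax]\label{cor:minimax}
A positive $2\times2$ table arises from a \PR{} process if and only if the interval \eqref{eq:bounds} is nonempty. For such a table:
\begin{enumerate}
\item[(i)] $\theta_{ab}>1/2$ in every compatible \PR{} process if and only if $\alpha_{b\to a}<1/3$;
\item[(ii)] over the compatible \PR{} processes, the largest error rate of the claim ``$a$ came first'' among doubly mutated tumors is
\begin{equation}\label{eq:err}
\frac{\Pb(a,b)-\Pb(a)\Pb(b)}{\Pb(a,b)\,\Pb(\bar b)}.
\end{equation}
It is smaller than that of the opposite claim if and only if $\Pb(a)>\Pb(b)$.
\end{enumerate}
\end{myco}

Thus the direction chosen by CAPRESE is the better of the two in the worst case, with no assumption that the process is a tree. However, for fixed frequencies \eqref{eq:err} increases with $\Pb(a,b)$. Stronger probability raising leaves the order \emph{less} determined.

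A weaker bound holds when events can inhibit each other, or can hasten the sampling.

\begin{prop}[Bounded inhibition]\label{prop:K}
Consider any accumulation process that is sampled at rate $d(x)>0$ while its genotype is $x$. Suppose that, for some $K\ge1$, we have $q_i(x)/d(x)\le Kq_i(y)/d(y)$ whenever $x\subseteq y$ and $i\notin y$. Then
\[
\theta_{ab}\ge\frac{\Pb(a,\bar b)}{\Pb(a,b)}\cdot\frac{\Pb(b)^K}{1-\Pb(b)^K}.
\]
\end{prop}

For $K=1$ this is the lower bound in \eqref{eq:bounds}. We do not claim sharpness for $K>1$.

\subsection*{Extracting acyclic progression models}

We now use the whole snapshot. Call a positive distribution $\mu$ \emph{strictly log-supermodular} if
\[
\mu(x+i+j)\,\mu(x)>\mu(x+i)\,\mu(x+j)\qquad\text{for all $x$ and all distinct }i,j\notin x.
\]
This observable property says that $\Pb(i\mid j)>\Pb(i\mid\bar j)$ holds conditionally on every state of the remaining events.

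\begin{myth}[Identification of acyclic processes]\label{th:unique}
Let $q$ be an acyclic \PR{} process with positive rates. Assume one of the following.
\begin{enumerate}
\item[(i)] Every event has at most $k\ge1$ causes, all rates lie in $[\ell,M]$ with $\ell>0$, and the number of spontaneous events is at least
\[
k+\frac{M\,(1+(2k+1)M)}{\ell^2}.
\]
\item[(ii)] The snapshot is strictly log-supermodular, there are at least two spontaneous events, and no event has all the spontaneous events among its causes.
\end{enumerate}
Then $q$ is identified and stably identified.
\end{myth}

The threshold in (i) does not depend on $n$ or on the depth of the graph, and each rate may be an arbitrary increasing function of the causes. Under (ii), $k+1$ spontaneous events suffice for in-degree $k$.

Because both \eqref{eq:bal} and the \PR{} condition are linear in the rates, reconstruction needs no search over graphs or orders. It is the linear program of Algorithm~\ref{alg}.

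\begin{algorithm}[h]
\caption{Reconstruction by probability raising}\label{alg}
\begin{algorithmic}[1]
\STATE compute the empirical distribution of the $s$ observed genotypes;
\STATE apply the inverse of the $2\times2$ error matrix of each event, obtaining a vector $\hat\mu$;
\STATE substitute $\hat\mu$ in \eqref{eq:bal}, and find \PR{} rates $\hat q$ that minimize the largest absolute residual;
\STATE output $\hat q$, and the edge $j\to i$ whenever $\hat q_i(x+j)-\hat q_i(x)>s^{-1/4}$ for some $x$.
\end{algorithmic}
\end{algorithm}

\begin{myco}[Convergence with noise]\label{cor:conv}
Fix a process $q$ as in Theorem~\ref{th:unique}. Let $s$ independent samples be corrupted by independent false positives and false negatives, with known rates that sum to less than one for each event. Then $\hat q-q=O_P(s^{-1/2})$, and Algorithm~\ref{alg} returns the graph of causes with probability tending to one.
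\end{myco}

Without the \PR{} constraint, no process with positive rates and $n\ge2$ would be determined by its snapshot: some flow can always be moved from $\emptyset\to\{a\}\to\{a,b\}$ to $\emptyset\to\{b\}\to\{a,b\}$. Acyclicity and a supply of spontaneous events are needed as well.

\begin{prop}[Limits of identification]\label{prop:limits}
There are \PR{} processes with positive rates and strictly log-supermodular snapshots that are not identified, of each of the following kinds:
\begin{enumerate}
\item[(i)] acyclic, with maximum in-degree $k$ and exactly $k$ spontaneous events, for every $k\ge1$;
\item[(ii)] with maximum in-degree one, a single cycle, and any number of spontaneous events.
\end{enumerate}
\end{prop}

\subsection*{Single edges and confluences}

In the classical progression models an event cannot occur before its causes, so some rates vanish. Let $\prec$ be a partial order on $G$, and put $I_b=\{j:j\prec b\}$ and $\dn b=I_b+b$. The \emph{conjunctive network} with rates $\lambda_b>0$ has $q_b(x)=\lambda_b$ if $I_b\subseteq x$, and $q_b(x)=0$ otherwise \cite{bs}.

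We call $a\to b$ a \emph{single edge} if $a$ is the only immediate predecessor of $b$, that is, if $I_b=\dn a$. The network is a \emph{forest} if every event has at most one immediate predecessor. Along each path from a root, the snapshot of a forest agrees with the tree-induced distribution of \cite{desper,caprese}, with edge probabilities $\lambda_b/(1+\lambda_b)$. Unlike in that distribution, different branches share the sampling time.

\begin{myth}[Single edges are the only obstruction]\label{th:single}
Let $q$ be a conjunctive network.
\begin{enumerate}
\item[(i)] If there is no single edge, then $q$ is stably identified.
\item[(ii)] Let $a\to b$ be a single edge. Suppose that $q$ is a forest, or that all rates are below a positive constant depending only on $\prec$. Then there are \PR{} processes on $G$ whose snapshots converge to $\mu_q$, in which $b$ is a cause of $a$, and in which $\Pb(\tau_b<\tau_a<T)$ converges to a positive limit.
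\end{enumerate}
In particular, the networks on a given partial order are stably identified for all rates if and only if it has no single edge.
\end{myth}

In the alternative explanation, $b$ sometimes occurs first and then forces $a$ so quickly that it is almost never seen alone. No finite dataset can exclude this without a prior bound on the rates.

For example, take the two-event tree $a\to b$ with $\lambda_a=\lambda_b=1/4$. Then $\Pb(a)=0.2$, $\Pb(b)=0.04$, and $b$ never appears without $a$. Our construction matches this table to any accuracy while $b$ comes first in a fraction of the doubly mutated tumors that tends to $5/6$. By Theorem~\ref{th:bounds}, no larger limit is possible.

\section*{Discussion}

In this work we have treated probability raising as a constraint on the dynamics and derived its consequences for temporal order. For a pair of events it yields an explicit, sharp interval. For the acyclic processes of Theorem~\ref{th:unique}, and for conjunctive networks without single edges, it determines the law of the complete history. In these cases temporal priority need not be postulated separately, since it follows from probability raising and the snapshot.

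Our results have limits. The sampling model matters: two independent events sampled at a fixed time violate \eqref{eq:bounds}. The \PR{} condition is restrictive too, since it excludes mutual exclusivity and forces risk ratios of about two or more between rare events. Corollary~\ref{cor:minimax} allows data to refute these assumptions, and Proposition~\ref{prop:K} relaxes them for the pairwise bound. Theorem~\ref{th:bounds} is sharp given the table of the pair, and further events can narrow the interval. Algorithm~\ref{alg} has $n2^{n-1}$ variables, and we have not bounded the constant in Corollary~\ref{cor:conv} in terms of $n$.

Three questions seem natural. The first is whether the processes of Theorem~\ref{th:unique}(i) can be reconstructed in time polynomial in $n$. The second is how much of that theorem survives when the competing explanations have hidden events. The third is to find the sharp analogue of \eqref{eq:bounds} for sampling times that are less dispersed than the exponential.

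\appendix
\section{Supplementary Materials}
\subsection{Proofs}

\paragraph{Proof of Proposition \ref{prop:couple} (Comparison).}
\begin{proof}
Give each event $i$ an independent Poisson process $\Pi_i$ of unit intensity on $(0,\infty)^2$. Let an absent event $i$ occur at the first time $t$ for which some $(t,u)\in\Pi_i$ has $u\le q_i(X_{t-})$. This constructs the chain $q$, and we construct $q'$ from the same points. If $X_{t-}\subseteq X'_{t-}$ and $i$ enters $X$ at time $t$, then either $i\in X'_{t-}$ or $u\le q_i(X_{t-})\le q'_i(X'_{t-})$. In both cases the inclusion is preserved.
\end{proof}

\paragraph{Proof of Theorem \ref{th:bounds} (Sharp bounds on temporal priority).}
\begin{proof}
Put $S(\infty)=0$. For $b\notin x$ let $h(x)=\E_x[S(\tau_b)]$, where the chain is started at $x$. By Proposition~\ref{prop:couple}, $h$ is nondecreasing, and $h(\emptyset)=\Pb(b)$. Let
\[
u=\Pb(\tau_a<\tau_b<T),\qquad w=\E\big[\one\{\tau_a<\tau_b\}S(\tau_a)\big]=u+\Pb(a,\bar b).
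\]
The condition on $S$ and the strong Markov property at $\tau_a$ give
\begin{equation}\label{eq:key}
u=\E\big[\one\{\tau_a<\tau_b\}S(\tau_b)\big]
\ge\E\big[\one\{\tau_a<\tau_b\}S(\tau_a)\,h(X_{\tau_a})\big]\ge w\,\Pb(b).
\end{equation}
The inequality $u\ge w\Pb(b)$ is equivalent to $u\ge\Pb(b)\Pb(a\mid\bar b)$. Dividing by $\Pb(a,b)$ gives the lower bound. Two events never occur simultaneously, so $\theta_{ab}+\theta_{ba}=1$, and exchanging $a$ and $b$ gives the upper bound.

For the converse, denote the table by $p_\emptyset,p_a,p_b,p_{ab}$, indexed by genotype. Put $u=\theta p_{ab}$ and $v=(1-\theta)p_{ab}$, and define
\[
q_a(\emptyset)=\frac{p_a+u}{p_\emptyset},\qquad q_b(\emptyset)=\frac{p_b+v}{p_\emptyset},\qquad
q_b(\{a\})=\frac{u}{p_a},\qquad q_a(\{b\})=\frac{v}{p_b}.
\]
The table solves \eqref{eq:bal}, so it is the snapshot. The flow from $\{a\}$ to $\{a,b\}$ is $u$, so $\theta_{ab}=\theta$. Since $p_b+v=\Pb(b)-u$, the condition $q_b(\{a\})\ge q_b(\emptyset)$ reads $u(p_\emptyset+p_a)\ge p_a\Pb(b)$, which is the lower bound in \eqref{eq:bounds}. Symmetrically, $q_a(\{b\})\ge q_a(\emptyset)$ is the upper bound.
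\end{proof}

\paragraph{Proof of Corollary \ref{cor:minimax} (The frequency rule is minimax).}
\begin{proof}
By Theorem~\ref{th:bounds}, the possible values of $\theta_{ab}$ are exactly those satisfying \eqref{eq:bounds}. The lower endpoint equals $(1-\alpha_{b\to a})/(1+\alpha_{b\to a})$, which gives (i). One minus the lower endpoint equals \eqref{eq:err}. For the opposite claim, $\Pb(\bar b)$ is replaced by $\Pb(\bar a)$. The two worst-case errors sum to at least one, so their common numerator is positive, and (ii) follows.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:K} (Bounded inhibition).}
\begin{proof}
The law of the history depends only on the ratios $q_i(x)/d(x)$, so we may assume $d=1$. The rates $q^+_i(y)=\max_{x\subseteq y}q_i(x)$ define a \PR{} process, and $q^+/K\le q\le q^+$. Let $\sigma$ be the time of $b$ under $q^+$, started at $\emptyset$. Proposition~\ref{prop:couple}, applied to $q$ and $q^+$, gives $\Pb(b)\le\E e^{-\sigma}$. Applying it to $q^+/K$ and $q$, and using Jensen's inequality, we get
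\[
h(x)=\E_xe^{-\tau_b}\ge\E e^{-K\sigma}\ge(\E e^{-\sigma})^K\ge\Pb(b)^K.
\]
As in \eqref{eq:key}, $u\ge(u+\Pb(a,\bar b))\Pb(b)^K$, which is the claim.
\end{proof}

\paragraph{Proof of Theorem \ref{th:unique} (Identification of acyclic processes).}
\begin{proof}
Let $q'$ be a \PR{} process with the same snapshot $\mu$, which is positive. Since $\mu(\{i\})>0$, we have $q'_i(\emptyset)>0$ for every $i$, so all rates of $q'$ are positive. List the events in a topological order for $q$, with the spontaneous ones first. We prove $q'_b=q_b$ along this list.

\emph{Step 1: spontaneous events.} Let $b$ be spontaneous in $q$, with rate $\lambda_b$. Under either hypothesis there is another spontaneous event $a$. For $q$, both inequalities in \eqref{eq:key} are equalities, and the same holds with $a$ and $b$ exchanged. The interval \eqref{eq:bounds} is therefore a single point.

The interval depends only on $\mu$, so equality holds in \eqref{eq:key} for $q'$ too. Thus, with $h$ computed under $q'$, we have $h(X_{\tau_a})=h(\emptyset)$ almost surely on $\{\tau_a<\tau_b\}$. As the rates of $q'$ are positive, $X_{\tau_a}=G-b$ with positive probability. Hence $h(G-b)=h(\emptyset)$, and by monotonicity $h$ is constant, with value $\Pb(b)=\lambda_b/(1+\lambda_b)$. The first-step equation
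\[
h(x)\Big(1+\sum_{i\notin x}q'_i(x)\Big)=q'_b(x)+\sum_{i\notin x+b}q'_i(x)\,h(x+i)
\]
now gives $q'_b(x)=h/(1-h)=\lambda_b$ for all $x$.

\emph{Step 2: reduction to a stochastic comparison.} Let $b$ be a later event and let $D$ be the set of events listed before it. Assume $q'_i=q_i$ for all $i\in D$, and put $R=G\setminus(D+b)$. For $y\subseteq D$, sum \eqref{eq:bal} over the genotypes $y\cup z$ with $z\subseteq R$. The flows of events in $R$ cancel, and the flows of events in $D$ are the same for $q$ and $q'$. So the total flow of $b$ is the same too:
\begin{equation}\label{eq:mean}
\E\big[q'_b(X)\mid X\cap(D+b)=y\big]=q_b(y).
\end{equation}

Fix $y_0\subseteq\pa(b)$ and put $y_1=y_0\cup(D\setminus\pa(b))$, so that $q_b(y_0)=q_b(y_1)$. For $j=0,1$, let $Z_j$ have the law of $X\cap R$ given $X\cap(D+b)=y_j$. These laws depend only on $\mu$. Call a family $U$ of subsets of $R$ a \emph{proper up-set} if it is closed under supersets, is nonempty, and does not contain $\emptyset$. In Steps 3 and 4 we show that
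\begin{equation}\label{eq:dom}
\Pb(Z_0\in U)<\Pb(Z_1\in U)\qquad\text{for every proper up-set }U.
\end{equation}

Assume \eqref{eq:dom}, and put $\varphi_j(z)=q'_b(y_j\cup z)$. Both functions are nondecreasing, and $\varphi_0\le\varphi_1$. A nondecreasing function is a constant plus a nonnegative combination of indicators of proper up-sets. Therefore
\[
q_b(y_0)=\E\varphi_0(Z_0)\le\E\varphi_1(Z_0)\le\E\varphi_1(Z_1)=q_b(y_0),
\]
where the equalities come from \eqref{eq:mean}. Both inequalities must be tight. The first gives $\varphi_0=\varphi_1$, since $Z_0$ has full support. The second, with \eqref{eq:dom}, shows that $\varphi_1$ is constant. Hence $q'_b(y_0)=q'_b(y_1\cup R)=q_b(y_0)$. Every genotype $x$ with $b\notin x$ and $x\cap\pa(b)=y_0$ lies between $y_0$ and $y_1\cup R$, so $q'_b(x)=q_b(x)$. As $y_0$ was arbitrary, $q'_b=q_b$.

\emph{Step 3: proof of \eqref{eq:dom} under (i).} We compute under $q$. Let $N=|D|$. By hypothesis $N\ge2k$ and
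\[
c_0:=\frac{M}{1+(N+1-k)\ell}\;<\;c_1:=\frac{\ell}{1+(2k+1)M}.
\]
The set $D+b$ contains the causes of all its members, so its events form a Markov chain of their own. Condition on the history of this chain, ending at $y$. Then $T$ is a sum of $|y|+1$ independent exponential holding times. The rate of each is one plus the total rate of the events of $D+b$ absent at that stage.

For $y=y_0$ there are at most $k+1$ stages, each with at least $N+1-k$ absent events. For $y=y_1$ there are at least $k+1$ stages, and each of the last $k+1$ has at most $2k+1$ absent events. Let $\Gamma$ be a sum of $k+1$ independent exponentials of mean one. Averaging over histories, $MT$ given $y_0$ is stochastically at most $c_0\Gamma$, and $\ell T$ given $y_1$ is stochastically at least $c_1\Gamma$.

Now use the construction in the proof of Proposition~\ref{prop:couple}. The conditioning involves only $T$ and the $\Pi_i$ with $i\in D+b$, which are independent of the $\Pi_i$ with $i\in R$. An event $i\in R$ belongs to $X$ if $\Pi_i$ meets $(0,T)\times(0,\ell]$, and only if $\Pi_i$ meets $(0,T)\times(0,M]$. Let $g(t)$ be the probability that a random subset of $R$ lies in $U$, when each event is included independently with probability $1-e^{-t}$. Since $U$ is a proper up-set, $g$ is strictly increasing. Thus
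\[
\Pb(Z_0\in U)\le\E g(c_0\Gamma)<\E g(c_1\Gamma)\le\Pb(Z_1\in U).
\]

\emph{Step 4: proof of \eqref{eq:dom} under (ii).} Some spontaneous event is not a cause of $b$, so $y_0\subsetneq y_1$. By strict log-supermodularity, the likelihood ratio $L(z)=\Pb(Z_1=z)/\Pb(Z_0=z)$ is strictly increasing. Hence $L-\eta\one_U$ is nondecreasing for some $\eta>0$. The FKG inequality \cite{fkg} states that nondecreasing functions have nonnegative covariance under a log-supermodular law, such as that of $Z_0$. Under that law,
\[
\Pb(Z_1\in U)-\Pb(Z_0\in U)=\mathrm{Cov}(L,\one_U)\ge\eta\,\mathrm{Var}(\one_U)>0.
\]
This completes the proof that $q$ is identified.

\emph{Step 5: stability.} Let $B(\nu,p)$ be the vector of differences between the two sides of \eqref{eq:bal}, with $\nu$ and $p$ in place of $\mu$ and $q$. We use maximum norms. We claim that there are $C,\delta_0>0$, depending on $q$, such that for all \PR{} rates $p$ and all $\delta\le\delta_0$,
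\begin{equation}\label{eq:lip}
\|\nu-\mu\|\le\delta\ \text{ and }\ \|B(\nu,p)\|\le\delta\quad\Longrightarrow\quad\|p-q\|\le C\delta.
\end{equation}
Summing the residuals over the genotypes without $i$ gives $\sum_{x\not\ni i}\nu(x)(1+p_i(x))\le1+2^n\delta$. For small $\delta_0$ the entries of $\nu$ are bounded away from zero, so $p$ is bounded. Hence $\|B(\mu,p)\|=O(\delta)$.

The equations $B(\mu,\cdot)=0$, nonnegativity and the \PR{} inequalities form a finite linear system whose only solution is $q$. By Hoffman's theorem \cite{hoffman}, the distance from a point to the solutions of a feasible linear system is at most a constant times its largest violation. This proves \eqref{eq:lip}. Taking $\nu=\mu_p$ gives stable identification, since the law of the history is continuous in the rates.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:conv} (Convergence with noise).}
\begin{proof}
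An error matrix with rates $\epsilon_+$ and $\epsilon_-$ has determinant $1-\epsilon_+-\epsilon_->0$. The observed law is therefore a known invertible linear image of $\mu$, and $\|\hat\mu-\mu\|=O_P(s^{-1/2})$. By the choice of $\hat q$,
\[
\|B(\hat\mu,\hat q)\|\le\|B(\hat\mu,q)\|=O(\|\hat\mu-\mu\|),
\]
so \eqref{eq:lip} gives the rate. The threshold $s^{-1/4}$ tends to zero more slowly than the error, which gives the graph.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:limits} (Limits of identification).}
\begin{proof}
If all rates equal one, then $\mu(x)=1/\big((n+1)\binom{n}{|x|}\big)$, which is strictly log-supermodular. By continuity this property persists for rates close to one. Below, $\eta>0$ is small enough for that.

(i) Take a set $A$ of $k$ spontaneous events of rate one, and two more events with $q_a(x)=1+\eta|x\cap A|$ and $q_b(x)=1+\eta\one\{a\in x\}$. For $y\subseteq A$ define
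\begin{align*}
q'_a(y)&=q_a(y)-\varepsilon,& q'_a(y+b)&=q_a(y)+\varepsilon\,\mu(y)/\mu(y+b),\\
q'_b(y)&=1+\varepsilon,& q'_b(y+a)&=1+\eta-\varepsilon\,\mu(y)/\mu(y+a),
\end{align*}
and keep the rates of $A$. This moves the flow $\varepsilon\mu(y)$ from the route $y\to y+a\to y+a+b$ to the route $y\to y+b\to y+a+b$, so \eqref{eq:bal} is preserved. For small $\varepsilon>0$, the rate $q'_a$ is still increasing in the events of $A$, and $q'_b$ is still increasing in $a$. The rate $q'_a$ is increasing in $b$ by construction. Finally, $q'_b$ is nondecreasing in the events of $A$, because $\mu(y)/\mu(y+a)$ is decreasing in $y$. So $q'$ is another \PR{} process with snapshot $\mu$.

(ii) Take three events indexed modulo $3$, with $q_i(x)=1+\eta\one\{i-1\in x\}$. At every time their law is invariant under rotations, which act transitively on the subsets of each size. It is therefore invariant under all permutations. The reversed cycle is obtained by a transposition, so it has the same law at every time. Adding isolated events of rate one to both processes leaves their snapshots equal.
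\end{proof}

\paragraph{Proof of Theorem \ref{th:single} (Single edges are the only obstruction).}
\begin{proof}
An \emph{ideal} is a genotype closed under predecessors, and $\dn z$ denotes the smallest ideal containing $z$. The snapshot $\mu=\mu_q$ is positive exactly on the ideals. An event $b$ is \emph{enabled} at an ideal $x$ if $I_b\subseteq x$ and $b\notin x$. Let $E(x)$ be the set of these events.

\emph{Part (i): the limiting equations.} Let $q^m$ be \PR{} processes with snapshots $\mu^m\to\mu$. Flows are at most one, so $q^m_j(x)\le1/\mu^m(x)$ is eventually bounded at every ideal $x$. Let $p_j(x)$ be the limits of these rates along any subsequence on which they all converge. They are nondecreasing in $x$. It suffices to prove that $p=q$ on the ideals. Then the probability of each history through ideals converges to its value under $q$, and these values sum to one.

Sum \eqref{eq:bal} for $q^m$ over all $z$ with $\dn z=x$. The only flows that do not cancel belong to steps $z\to z+j$ with $j\notin\dn z$. If $z$ is not an ideal, such a flow is at most $\mu^m(z)q^m_j(\dn z)$, which tends to zero. In the limit, for every ideal $x$,
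\begin{equation}\label{eq:lump}
\mu(x)\Big(1+\sum_{j\notin x}p_j(x)\Big)=\one\{x=\emptyset\}+\sum_{\substack{y\text{ ideal},\ j\notin y\\ y\cup\dn j=x}}\mu(y)\,p_j(y).
\end{equation}
The rates $q$ satisfy the same equations. For an ideal $y$ without $b$, put $H_b(y)=\sum_{j\succeq b}p_j(y)$, a nondecreasing function of $y$. Summing \eqref{eq:lump} over the ideals that contain $b$, once for $p$ and once for $q$, gives
\begin{equation}\label{eq:cut}
\sum_{y\not\ni b}\mu(y)H_b(y)=\Pb(b)=\lambda_b\sum_{y:\,b\in E(y)}\mu(y).
\end{equation}
The smallest ideal at which $b$ is enabled is $I_b$. So \eqref{eq:cut} implies $H_b(I_b)\le\lambda_b$. It also implies that, if $H_b(I_b)=\lambda_b$, then $H_b(y)=\lambda_b$ wherever $b$ is enabled.

\emph{Part (i): the induction.} Let $x$ be an ideal, and assume $p=q$ at all ideals strictly contained in $x$. The right-hand side of \eqref{eq:lump} is then the same for $p$ and $q$, so
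\[
\sum_{j\notin x}p_j(x)=\sum_{b\in E(x)}\lambda_b.
\]
Every $b\in E(x)$ has $H_b(x)\le\lambda_b$. We showed this above when $x=I_b$. When $I_b\subsetneq x$, the inductive hypothesis gives $H_b(I_b)=\lambda_b$, and hence $H_b(x)=\lambda_b$.

For $j\notin x$, let $n_j\ge1$ be the number of events $b\in E(x)$ with $b\preceq j$. Then
\[
\sum_{j\notin x}p_j(x)\le\sum_{j\notin x}n_j\,p_j(x)=\sum_{b\in E(x)}H_b(x)\le\sum_{b\in E(x)}\lambda_b,
\]
and equality must hold throughout. Thus $H_b(x)=\lambda_b$ for all $b\in E(x)$, and $n_j=1$ whenever $p_j(x)>0$.

Suppose $p_j(x)>0$ for some $j\notin E(x)$, and let $b$ be the unique enabled event below $j$. Then $p_b(x)<H_b(x)=\lambda_b$. If $I_b\subsetneq x$ we would have $p_b(x)\ge p_b(I_b)=\lambda_b$. So $x=I_b$ and $x+b=\dn b$. Choose a minimal element $c$ of the nonempty set $\dn j\setminus\dn b$. By minimality, $I_c\subseteq\dn b$. As $n_j=1$, the event $c$ is not enabled at $x$, and so $b\in I_c$. Hence $I_c=\dn b$, and $b\to c$ is a single edge, a contradiction.

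Therefore $p_j(x)=0$ for $j\notin E(x)$, and $p_b(x)=H_b(x)=\lambda_b$ for $b\in E(x)$. This completes the induction.

\emph{Part (ii): a monotone ratio.} Let $\mathcal Y$ be the set of ideals at which $a$ is enabled, and put $r(y)=\mu(y)/\mu(y+a)$ for $y\in\mathcal Y$. We first show that $r$ is nonincreasing, that is,
\begin{equation}\label{eq:ratio}
\mu(y+a)\,\mu(y')\le\mu(y'+a)\,\mu(y)\qquad\text{for }y\subsetneq y'\text{ in }\mathcal Y.
\end{equation}

Suppose that $q$ is a forest. Let $\pi(v)$ be the immediate predecessor of $v$, or an extra symbol $\diamond$ if there is none. The variables $s_\diamond=T$ and $s_v=T-\tau_v$ have joint density
\[
f(s)=e^{-s_\diamond}\one\{s_\diamond>0\}\prod_{v\in G}\lambda_ve^{-\lambda_v(s_{\pi(v)}-s_v)}\one\{s_v<s_{\pi(v)}\}.
\]
This is the exponential of an affine function, restricted to a set closed under coordinatewise maximum and minimum. Let $f_x$ be $f$ times the indicator that $\{v\in G:s_v>0\}=x$, so that $\int f_x=\mu(x)$. Then $f_x(s)f_{x'}(t)\le f_{x\cup x'}(s\vee t)f_{x\cap x'}(s\wedge t)$ for all $s,t$. The four functions theorem \cite[Theorem 2.1]{kr} states that such a pointwise inequality between nonnegative functions implies the same inequality between their integrals. Taking $x=y+a$ and $x'=y'$ gives \eqref{eq:ratio}.

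For a general order, let $e(x)$ be the number of linear extensions of the ideal $x$. By \eqref{eq:bal}, $\mu(x)/\prod_{i\in x}\lambda_i\to e(x)$ as $\max_i\lambda_i\to0$. Fishburn's inequality \cite{fishburn} states that ideals $x,x'$ satisfy
\[
\frac{e(x\cup x')\,e(x\cap x')}{e(x)\,e(x')}\ge\frac{|x\cup x'|!\;|x\cap x'|!}{|x|!\;|x'|!}.
\]
For $x=y+a$ and $x'=y'$ the right-hand side is $(|y'|+1)/(|y|+1)>1$. So \eqref{eq:ratio} holds whenever all rates are small enough.

\emph{Part (ii): the reversal.} Put $\varepsilon=\min\{\lambda_a,\ \lambda_b/(1+r(I_a))\}>0$. On the ideals let $p=q$, except that for $y\in\mathcal Y$
\[
p_a(y)=\lambda_a-\varepsilon,\qquad p_b(y)=\varepsilon,\qquad p_b(y+a)=\lambda_b-\varepsilon\,r(y).
\]
Since $I_b=\dn a$, we have $y\cup\dn b=y+a+b$. The change replaces a flow $\varepsilon\mu(y)$ along $y\to y+a\to y+a+b$ by a direct jump from $y$ to $y+a+b$. Hence $\mu$ and $p$ satisfy \eqref{eq:lump}.

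The rates $p$ are nonnegative and nondecreasing on the ideals. This is clear except for $p_b$. Along an increasing chain of ideals, $p_b$ is $0$ until $a$ is enabled, and then $\varepsilon$ until $a$ is present. It then equals $\lambda_b-\varepsilon r(y)$ as long as $a$ is maximal in the ideal; by \eqref{eq:ratio} this is nondecreasing and at least $\varepsilon$. Afterwards it equals $\lambda_b$.

For an arbitrary genotype $z$, let $z^\circ$ be the largest ideal contained in $z$. For $L>0$ define
\[
q^L_j(z)=p_j(z^\circ)+L\,\one\{j=a\text{ and }b\in z\}.
\]
This is a \PR{} process in which $b$ is a cause of $a$. It leaves the ideals only by a step $y\to y+b$ with $y\in\mathcal Y$. As $L\to\infty$, such a step is followed by $a$, before any other event and before $T$, with probability tending to one. So the snapshot of $q^L$ converges to that of the chain on ideals with rates $p$ and direct jumps. The latter snapshot is the unique solution of \eqref{eq:lump}, namely $\mu$. Moreover,
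\[
\Pb(\tau_b<\tau_a<T)\longrightarrow\varepsilon\sum_{y\in\mathcal Y}\mu(y)>0,
\]
whereas this probability is zero under $q$.
\end{proof}

\end{document}
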